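\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Local versus Horizontal Cuts: Tight Worst-Case Bounds for Stability-Based Cluster Selection from Clustering Hierarchies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
FOSC and its extension FOSC-X extract flat clusterings from a hierarchy by cutting different branches at different heights. We determine how large the resulting advantage over horizontal cuts can be when the objective is cluster Stability. For dendrograms with $n$ singleton leaves at height zero, the worst-case ratio between the best local cut and the best horizontal cut is $\Theta(n^{1/5})$. Against cuts that may combine $L$ horizontal levels it is $\Theta(1+(n/L^3)^{1/5})$. We give one formula that also accounts for a limit on the number of clusters and for the depth of the tree. It is tight up to constants once the permitted depth is at least $2\lceil\log_2 n\rceil$. We further show that, in the worst case, $\Theta(n^{1/3})$ levels are necessary and sufficient to reach half of the unconstrained optimum, and $\Theta(n^{2/3})$ levels to reach it exactly. Condensed trees behave differently. With minimum cluster size $m\ge2$, the worst-case ratio over one level is $\Theta(\sqrt{n/m})$, for both Stability and Excess of Mass. All bounds are unconditional, and the extremal trees are produced by standard clustering algorithms on Euclidean data.
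\end{abstract}

\section{Introduction}\label{sec:intro}

The classical way to turn a dendrogram into a flat clustering is to cut it at one height. The FOSC framework \cite{fosc} instead maximises an additive quality measure over all \emph{local} cuts, which may stop at a different height in each branch. Simpson and Campello \cite{foscx} recently extended it to FOSC-X, which returns the top-$M$ local cuts whose number of clusters lies in a given range $[k_{\min},k_{\max}]$. Their experiments use cluster Stability, whose density-based form, Excess of Mass (EOM), is the default objective of HDBSCAN* \cite{hdbscan}.

FOSC-X is exact, so no algorithm can obtain a higher objective value from the same tree. Its advantage over horizontal cuts, however, is supported by examples, and its size is left open. How large can this advantage be? How much of it survives a limit on the number of clusters? Could a method that combines a few horizontal levels do nearly as well?

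For an arbitrary additive measure the answers are trivial. One can give unit score to $\Omega(n)$ disjoint clusters that exist at pairwise different heights, and zero to all others. Stability does not permit this, because it is determined by the sizes and heights in the tree. Making one cluster short-lived requires an additional merge, and the branch that is merged in has Stability of its own. We show that this constraint leads to sharp polynomial laws.

Our contributions, for Stability on dendrograms with $n$ observations, are the following.
\begin{itemize}
\item If the leaves have average depth at most $D$, no cut beats the best horizontal cut by more than a factor $(1+\sqrt D)/2$. This constant is optimal for every perfect square $D$ when non-binary nodes are allowed (Theorem~\ref{thm:depth}).
\item No cut with at most $k$ clusters beats the best cut drawn from $L$ levels by more than a factor $1+O(\Gamma)$, where
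\begin{equation}\label{eq:gamma}
\Gamma=\min\left\{\frac kL,\ \sqrt{\frac kL\,\ln\Bigl(1+\frac\Delta k\Bigr)}\right\},
\qquad
\Delta=\min\bigl\{D,\ (n^2/L)^{1/5}\bigr\}
\end{equation}
(Theorem~\ref{thm:upper}). If $D\ge2\lceil\log_2n\rceil$, $2L\le k\le n/16$ and $\Delta\ge8L$, then on some binary dendrogram all top-$M$ solutions with exactly $k$ clusters attain a factor $\Omega(\Gamma)$, for every $M\le2^{k/16}$ (Theorem~\ref{thm:lower}).
\item Without count constraints, the worst-case number of levels needed to come within a factor $1-\varepsilon$ of the optimum, for $0\le\varepsilon\le1/2$, is $\Theta\bigl(n^{1/3}\min\{\ln(1/\varepsilon),\sqrt n\}^{2/3}\bigr)$ (Theorem~\ref{thm:levels}).
\end{itemize}
For condensed trees with noise and minimum cluster size $m\ge2$, the worst-case factor is $\Theta(\min\{k/L,\sqrt{n/(mL)}\})$ whenever $k\ge L$ and $n\ge2mL$ (Theorem~\ref{thm:condensed}).

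The upper bounds limit the advantage of every extraction method, including FOSC-X. The constructions are lower bounds for every method that selects its clusters from a few levels, even if those levels are chosen with full knowledge of the tree.

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:example} gives motivating examples. Section~\ref{sec:gain} determines the gain of local cuts, and Section~\ref{sec:levels} the number of levels that they use. Section~\ref{sec:noise} treats condensed trees, and Section~\ref{sec:conclusion} concludes.

\section{Related Work}\label{sec:related}

\subsection{Horizontal and local cluster extraction}

Rules for choosing a horizontal cut have long been compared empirically \cite{milligan}. Alternatives that vary the height between branches include Dynamic Tree Cut \cite{langfelder}, FOSC \cite{fosc} and weakest-link pruning \cite{ge}. The closest work to ours is \cite{fosc,foscx}, which defines the optimisation problem studied here and exhibits data on which the selected cut is not horizontal. We know of no earlier worst-case bound on the gain in Stability, beyond the trivial bound given by the number of selected clusters.

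Approximation guarantees for hierarchical clustering, such as those of Dasgupta and Long \cite{dasgupta}, concern a different ratio. They compare the levels of a hierarchy with unrestricted flat clusterings, whereas both of our clusterings come from the same tree.

\subsection{Quality measures and tools}

Stability \cite{fosc} sums the lifetimes of the observations in a cluster. It is related to the lifetime criterion of Fred and Jain \cite{fred} and to the excess mass of M\"uller and Sawitzki \cite{muller}.

We use several standard tools. These are Buzano's refinement of the Cauchy--Schwarz inequality \cite{buzano}, the greedy rule for maximum coverage \cite{nwf}, the Euclidean embedding of ultrametrics \cite{lemin} and the unbalanced Haar basis \cite{girardi}. The facts we need about them are proved where they are used.

\section{Motivating Example}\label{sec:example}

In a dendrogram, the Stability of a cluster is its size multiplied by its lifetime. Consider two branches that meet at height $6$. In the first, $u$ observations merge at height $3$, and single observations join them at heights $4$ and $5$. In the second, $u$ observations merge at height $1$, and single observations join them at heights $2$ and $3$. Table~\ref{tab:example} scores the horizontal cuts.

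\begin{table}[h]
\centering
\caption{Stability of the horizontal cuts in the example.}\label{tab:example}
\smallskip
\begin{tabular}{lcccccc}
\toprule
Level & $[0,1)$ & $[1,2)$ & $[2,3)$ & $[3,4)$ & $[4,5)$ & $[5,6)$\\
\midrule
Stability & $4u+14$ & $4u+14$ & $4u+13$ & $4u+15$ & $4u+12$ & $4u+8$\\
\bottomrule
\end{tabular}
\end{table}

The local cut that splits the first branch into singletons and keeps the second whole scores $6u+15$. Its gain tends to $3/2$. Each branch has one long lifetime, the two long lifetimes do not overlap, and the added observations break up all the other lifetimes.

This suggests where the exponent $1/5$ comes from. Take $g$ groups of $n/g$ observations in a tree of unit height, and give them disjoint lifetimes of length $1/g$. Together they score $n/g$. To hold every horizontal cut down to about $n/g^2$, the other lifetimes must be broken into pieces of length $1/g^2$. This takes about $g^3$ extra observations. They all exist as long-lived singletons at level zero, so we need $g^3\lesssim n/g^2$. Section~\ref{sec:gain} makes this heuristic rigorous and shows that no other arrangement does better.

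We always allow the horizontal cut to have any number of clusters, since otherwise the ratio is unbounded. To see this, fix $k\ge3$ and let the root, at height $1+\eta$, have two children. One is a pair merged at height $1$. The other is a perfect binary tree with more than $k$ leaves, whose merge heights lie in $(1,1+\eta)$ and depend only on depth. Splitting only the pair gives three clusters of total Stability at least $2$. Every horizontal cut with at most $k$ clusters scores at most $n\eta$.

\section{The Gain of Local Cuts}\label{sec:gain}

\subsection{Notation}

A \emph{dendrogram} is a rooted tree whose leaves are $n\ge2$ observations and whose internal nodes have at least two children. Each node $C$ has a height $h(C)$. Heights are zero at the leaves and increase strictly towards the root, which has height $H$.

A \emph{cluster} is a non-root node, identified with its set of observations. Let $t(C)$ be the height of its parent. We say that $C$ is \emph{alive} at the levels in $I(C)=[h(C),t(C))$. Its lifetime and Stability are
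\[
\ell(C)=t(C)-h(C),\qquad q(C)=|C|\,\ell(C).
\]
For a family $Z$ of clusters, $q(Z)=\sum_{C\in Z}q(C)$. A \emph{cut} is a partition of the observations into clusters, and $Q^*$ is the largest Stability of a cut. The \emph{depth} of an observation is the number of clusters that contain it.

A family of disjoint clusters is \emph{$L$-level} if there are $L$ levels such that each member is alive at one of them. Let $Q_L$ be the largest Stability of such a family. Any $L$-level family extends to an $L$-level cut, by covering the remaining observations with clusters from the lowest of the levels. In particular, $Q_1$ is the Stability of the best horizontal cut.

The \emph{load} of a family is the maximum, over all levels, of the total Stability of its members alive at that level. The family of all clusters has load $Q_1$. If $F$ has load at most $\rho$, then each member has Stability at most $\rho$. Integrating over an interval $W$ also gives
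\begin{equation}\label{eq:energy}
\sum_{C\in F}|C|\,|I(C)\cap W|^2\le\sum_{C\in F}q(C)\,|I(C)\cap W|\le\rho\,|W|.
\end{equation}

A \emph{greedy step} on a family of disjoint clusters chooses a level at which the load is attained and removes the members alive there. The Stability removed is the \emph{yield} of the step. Yields do not increase, and the first $L$ of them sum to at most $Q_L$. Hence
\begin{equation}\label{eq:greedy}
\text{after $L$ greedy steps, the remaining family has load at most } Q_L/L.
\end{equation}

\subsection{Dependence on the depth}

\begin{theorem}\label{thm:depth}
If the average depth is at most $D$, then $Q^*\le\frac12(1+\sqrt D)\,Q_1$. If $D$ is a perfect square, the constant cannot be lowered, even for (non-binary) dendrograms of maximum depth $D$.
\end{theorem}

\begin{proof}
We may take $D$ to be the average depth. For functions on clusters put $\langle f,f'\rangle=\sum_C|C|f(C)f'(C)$. For unit vectors $e,e'$ and any $f$, Buzano's inequality reads
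\[
\langle f,e\rangle\langle f,e'\rangle\le\Bigl\langle f,\frac{e+e'}2\Bigr\rangle^2\le\|f\|^2\,\frac{1+\langle e,e'\rangle}2 .
\]
Let $z$ be a cut, with indicator function $\mathbf 1_z$. Then $\|\mathbf 1_z\|^2=\langle\mathbf 1_z,\mathbf 1\rangle=n$ and $\|\mathbf 1\|^2=nD$. Also $\langle\ell,\mathbf 1_z\rangle=q(z)$, $\langle\ell,\mathbf 1\rangle=nH$, and $\|\ell\|^2\le HQ_1$ by \eqref{eq:energy}. Therefore $q(z)\,nH\le HQ_1\cdot n(1+\sqrt D)/2$.

For sharpness let $D=g^2$ and $H=g(g+1)$, and take $g$ blocks of $u$ observations. Block $1$ merges into one node at height $g+1$, which starts a trunk. For $2\le i\le g$, block $i$ merges into one node at height $1$, absorbs one extra singleton at each height $2,\dots,(i-1)(g+1)$, and joins the trunk at height $i(g+1)$. At every other integer height between $g+1$ and $H$, an extra singleton joins the trunk.

Each observation of block $i$ lies in one cluster that is alive on $[(i-1)(g+1),i(g+1))$, and in $g^2-1$ clusters of lifetime $1$. The extra singletons have depth at most $g^2$, and their number depends only on $g$. Selecting the long-lived clusters gives $Q^*\ge g(g+1)u$. Every horizontal cut scores $(g+1)u+(g-1)u+O_g(1)$. Now let $u\to\infty$.
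\end{proof}

The inner product in this proof also gives $(nH)^2\le\|\ell\|^2\|\mathbf 1\|^2\le HQ_1\,nD$, that is,
\begin{equation}\label{eq:area}
nH\le DQ_1.
\end{equation}

\subsection{Upper bound under cluster-count constraints}

We need three lemmas. The first applies \eqref{eq:energy} on a logarithmic scale, measured from either end of the tree.

\begin{lemma}\label{lem:window}
Let $Z$ have load at most $\rho$. Put either $d(C)=t(C)$ for all $C$, or $d(C)=H-h(C)$ for all $C$. If $d(C)\le Y$ on $Z$, then for every $y_0>0$,
\[
q(Z)^2\le\rho\,\ln\Bigl(1+\frac Y{y_0}\Bigr)\sum_{C\in Z}|C|\,\bigl(d(C)+y_0\bigr).
\]
\end{lemma}

\begin{proof}
Measure levels by their distance $y$ from the bottom in the first case and from the top in the second. Then $I(C)$ lies within $[0,d(C)]$. Integrating the load bound against $dy/(y+y_0)$ over $[0,Y]$ gives
\[
\sum_{C\in Z}\frac{q(C)\ell(C)}{d(C)+y_0}\le\rho\ln(1+Y/y_0).
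\]
Since $q(C)^2=q(C)\ell(C)|C|$, the claim follows from Cauchy--Schwarz.
\end{proof}

For a family $Z$ of disjoint clusters, let $Z^\downarrow$ consist of its members and all their descendants. The next lemma quantifies the cost of breaking up lifetimes: only a limited number of observations can stay in small clusters up to a large height.

\begin{lemma}\label{lem:tall}
Let $Z$ be a family of disjoint clusters such that $Z^\downarrow$ has load at most $1$. For $y,\sigma>0$, the members of $Z$ with $|C|\le\sigma$ and $t(C)>y$ contain at most $4\sqrt\sigma/y$ observations in total.
\end{lemma}

\begin{proof}
We first show that for every cluster $C$ and every $y\ge h(C)$,
\begin{equation}\label{eq:branch}
(y-h(C))^2+\sum_{C'\subsetneq C}\ell(C')^2\ge y^2/2 .
\end{equation}
For a leaf, the left side is $y^2$. Otherwise, apply \eqref{eq:branch} inductively to two children of $C$, at level $h(C)$. The left side is then at least $(y-h(C))^2+h(C)^2\ge y^2/2$.

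Suppose that $K$ members of $Z^\downarrow$ are alive at level $y$. Summing \eqref{eq:branch} over them and using \eqref{eq:energy} with $W=[0,y]$ gives $Ky^2/2\le y$. The members of $Z^\downarrow$ with $t(C)>y$ form a forest with these $K$ clusters as leaves and no unary nodes. There are therefore at most $2K\le4/y$ of them.

Let $w$ be the number of observations in the statement, and put $W=[y/2,y]$. At each level in $W$, each of these observations lies in a member of $Z^\downarrow$ with $|C|\le\sigma$ and $t(C)>y/2$. There are at most $8/y$ such clusters. Summing over them, Cauchy--Schwarz and \eqref{eq:energy} give
\[
\frac{wy}2\le\sum|C|\,|I(C)\cap W|\le\Bigl(\frac y2\Bigr)^{1/2}\Bigl(\frac{8\sigma}y\Bigr)^{1/2}=2\sqrt\sigma .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:small}
Let $Z$ be a family of disjoint clusters with at most $n'$ observations in total and with load at most $\rho$.
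\begin{enumerate}
\item[(a)] If $Z^\downarrow$ has load at most $1$, then for every $\sigma>0$ the members of size at most $\sigma$ have total Stability at most $440\sqrt\rho\,\sigma^{1/4}\ln\bigl(e+n'\sqrt\rho\,\sigma^{-5/4}\bigr)$.
\item[(b)] If $Z^\downarrow$ has load at most $\eta$, then $q(Z)\le600\,\rho^{3/5}\eta^{2/5}(n')^{1/5}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\Lambda\ge1$ denote the logarithm in the statement. Consider first the members with size in $(\sigma/2,\sigma]$. Put $Y=\sqrt\rho\,\sigma^{-3/4}$ and $y_0=\sqrt\sigma/n'$, so that $\ln(1+Y/y_0)\le\Lambda$.

By Lemma~\ref{lem:tall}, at most $8/(Y\sqrt\sigma)$ of these members have $t(C)>Y$. They contribute at most $8\sqrt\rho\,\sigma^{1/4}$. For the others, the same lemma gives
\[
\sum|C|\,(t(C)+y_0)\le\int_0^Y\min\Bigl\{n',\frac{4\sqrt\sigma}y\Bigr\}dy+n'y_0\le(2+4\Lambda)\sqrt\sigma\le6\Lambda\sqrt\sigma .
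\]
By Lemma~\ref{lem:window}, they contribute at most $\sqrt{6\rho}\,\sigma^{1/4}\Lambda$. The whole size class thus contributes at most $11\sqrt\rho\,\sigma^{1/4}\Lambda$.

Replacing $\sigma$ by $2^{-j}\sigma$ multiplies this bound by at most $(1+j)2^{-j/4}$. These factors sum over $j\ge0$ to less than $40$.

(b) Rescale the heights so that $\eta=1$, and apply (a) with $\sigma=(n'\sqrt\rho)^{4/5}$. At most $n'/\sigma$ members are larger than $\sigma$, and each contributes at most $\rho$. The total is at most $(440\ln(e+1)+1)\,\rho^{3/5}(n')^{1/5}$.
\end{proof}

\begin{theorem}\label{thm:upper}
In a dendrogram with $n$ observations and average depth at most $D$, every cut $z$ with at most $k$ clusters satisfies $q(z)\le(1+O(\Gamma))\,Q_L$ for every $L\ge1$. Here $\Gamma$ is given by \eqref{eq:gamma}, and the implied constant is absolute.
\end{theorem}

\begin{proof}
Rescale so that $Q_L=1$. Then every family has load at most $1$. Apply $L$ greedy steps to $z$. They remove Stability at most $1$ and, by \eqref{eq:greedy}, leave a family $Z$ of load at most $\rho=1/L$. We show that $q(Z)=O(\Gamma)$. Clearly $q(Z)\le k\rho$, which is the first term of $\Gamma$.

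Put $d(C)=H-h(C)$. The members of $z$ and their non-root ancestors number at most $2k$, and their total Stability equals $\sum_{C\in z}|C|\,d(C)$. Hence
\begin{equation}\label{eq:top}
\sum_{C\in z}|C|\,d(C)\le2k .
\end{equation}
Lemma~\ref{lem:window} with $y_0=k/n$ now gives, for every $Y>0$,
\begin{equation}\label{eq:near}
q\bigl(\{C\in Z:d(C)\le Y\}\bigr)^2\le3k\rho\,\ln(1+nY/k).
\end{equation}
Taking $Y=H$ and using \eqref{eq:area} yields $q(Z)^2\le3k\rho\ln(1+D/k)$.

It remains to prove the same bound, up to a constant, with $D$ replaced by $\Delta_0=(n^2\rho)^{1/5}$. Put $x=\Delta_0/k$. If $x\le1$, then Lemma~\ref{lem:small}(b) gives $q(Z)\le600\sqrt{\rho\Delta_0}$, and $\Delta_0\ln2\le k\ln(1+x)$.

If $x>1$, put
\[
\Lambda=\ln(e+x^{5/2})\le\tfrac52\ln(1+x),\qquad\sigma=k^2/\Lambda^2,\qquad Y=\sqrt{k\rho}/\sigma .
\]
Note that $x^{5/2}=n\sqrt\rho\,k^{-5/2}$ and $\frac52\ln\Lambda\le\Lambda$. Every member of $Z$ falls into one of three classes.
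\begin{itemize}
\item Members with $|C|\le\sigma$. By Lemma~\ref{lem:small}(a), they contribute at most
\[
440\sqrt{k\rho/\Lambda}\,\ln(e+x^{5/2}\Lambda^{5/2})\le880\sqrt{k\rho\Lambda}.
\]
\item Members with $|C|>\sigma$ and $d(C)>Y$. By \eqref{eq:top} there are at most $2k/(\sigma Y)$ of them, and they contribute at most $2\sqrt{k\rho}$.
\item Members with $d(C)\le Y$. Since $nY/k=x^{5/2}\Lambda^2$, by \eqref{eq:near} they contribute at most $\sqrt{6k\rho\Lambda}$.
\end{itemize}
Thus $q(Z)^2=O(k\rho\ln(1+x))$, as required.
\end{proof}

\subsection{A matching construction}\label{sec:construction}

Call a binary tree \emph{balanced} if every node divides its observations as evenly as possible. We give it arbitrary admissible heights below a prescribed root height.

For $a,\delta>0$ and an integer $s\ge a/\delta+2$, a \emph{comb} of size $s$, height $a$ and pitch $\delta$ is built as follows. Put $v=\lceil a/\delta\rceil-1$. Take a balanced tree on $s-v$ observations with its root at height $a-v\delta$. Then attach the other $v$ observations one at a time, at height intervals of $\delta$. Apart from these $v$ singletons, all clusters strictly inside the comb have lifetime at most $\delta$. Hence
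\begin{equation}\label{eq:comb}
\text{disjoint clusters strictly inside the comb have total Stability at most } s\delta+a^2/\delta .
\end{equation}

Fix positive integers $L,\beta,J$ and $n\ge2L^3\beta^58^J$, and put
\[
B=L\beta^22^J,\qquad u=\Bigl\lfloor\frac n{L\beta2^{J+1}}\Bigr\rfloor\ge B^2,\qquad V=\beta u2^J .
\]
Then $n\le4LV$. We grow a trunk upwards from a balanced tree with its root at height $1$, called the \emph{reserve}. There are stages $j=1,\dots,J$, and stage $j$ repeats the following block $L\beta$ times.

\begin{quote}
Let $a$ be the current height of the trunk. Attach a singleton to the trunk at each height $a+i2^{J-j}$ with $1\le i<\beta$. At height $a+\beta2^{J-j}$, attach a \emph{group}, which is a comb of size $u2^j$, height $a$ and pitch $1$.
\end{quote}

The last node of the trunk is the root, and $H=1+L\beta^2(2^J-1)\le B$. In particular, the combs exist. The groups contain $L\beta u(2^{J+1}-2)$ observations. This leaves between $2L\beta u$ and $4L\beta u$ observations, of which at most $L\beta^2J\le B$ are the singletons on the trunk. The rest form the reserve, whose size $r$ satisfies
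\begin{equation}\label{eq:reserve}
r\ge L\beta u\ge n/2^{J+2}.
\end{equation}
The tree is binary. All its heights above $1$ are integers, so its maximum depth is at most $\lceil\log_2n\rceil+B$.

\begin{proposition}\label{prop:construction}
In this dendrogram, every cut that contains all the groups has Stability at least $\frac{\beta J}{13}\,Q_L$.
\end{proposition}

\begin{proof}
There are $L\beta J$ groups, each of Stability $V$, and their intervals $I(C)$ are pairwise disjoint. It suffices to show that $Q_L\le13LV$. An $L$-level family has members of four kinds.
\begin{itemize}
\item It contains at most $L$ groups, which contribute at most $LV$.
\item Clusters strictly inside groups or inside the reserve contribute at most $2n\le8LV$, by \eqref{eq:comb} and $B^2\le u$.
\item Singletons attached to the trunk contribute at most $B^2\le LV$.
\item It contains at most one trunk cluster, counting the reserve as one. If this cluster lives during stage $j$, its lifetime is $2^{J-j}$ and its size is at most $4L\beta u+L\beta u(2^{j+1}-2)\le3L\beta u2^j$. It contributes at most $3LV$.\qedhere
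\end{itemize}
\end{proof}

\begin{corollary}\label{cor:main}
The worst case of $Q^*/Q_L$ over dendrograms with $n$ observations is $\Theta(1+(n/L^3)^{1/5})$.
\end{corollary}

\begin{proof}
The upper bound follows from Theorem~\ref{thm:upper} and $\Gamma\le\sqrt{\Delta/L}$. The ratio is always at least $1$. If $n\ge16L^3$, apply Proposition~\ref{prop:construction} with $J=1$ and $\beta=\lfloor(n/(16L^3))^{1/5}\rfloor$.
\end{proof}

Using several stages makes the bound tight under count constraints as well. The reserve serves to fix the number of clusters and to supply many alternative solutions.

\begin{theorem}\label{thm:lower}
Let $n,k,L,D$ be positive integers with $D\ge2\lceil\log_2n\rceil$, $2L\le k\le n/16$ and $\Delta\ge8L$. Some binary dendrogram with $n$ observations and maximum depth at most $D$ has at least $\lfloor2^{k/16}\rfloor$ cuts with exactly $k$ clusters and Stability at least $\Gamma Q_L/78$.
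\end{theorem}

\begin{proof}
Put $\kappa=k/L\ge2$ and $\mu=\Delta/L\ge8$, and choose
\[
J=\max\Bigl\{1,\ \min\bigl\{\lfloor\kappa/2\rfloor,\lfloor\log_4(\mu/\kappa)\rfloor\bigr\}\Bigr\},
\qquad
\beta=\Bigl\lfloor\sqrt{\min\{\kappa,\mu/4\}/(2J)}\Bigr\rfloor .
\]

\emph{Admissibility.} If $J\ge2$, then $J\le\kappa/2$ and $4^J\le\mu/\kappa$. In both this case and the case $J=1$ we obtain
\[
\beta\ge1,\qquad\beta^2J\le\kappa/2,\qquad\beta^24^J\le\mu/2 .
\]
Hence $2L^3\beta^58^J\le L^3\mu^{5/2}\le n$, so the construction applies. Also $B\le\Delta/2\le D/2$, so its depth is at most $D$.

\emph{Gain.} If $\mu<16\kappa$, then $\Gamma^2\le\min\{3\kappa,\mu\}$. Otherwise $\Gamma^2=\kappa\min\{\kappa,\ln(1+\mu/\kappa)\}\le4\kappa J$. In either case
\[
\Gamma^2\le4J\min\{\kappa,\mu/4\}\le32\beta^2J^2,
\]
so $\beta J\ge\Gamma/6$. By Proposition~\ref{prop:construction}, every cut that contains all the groups has the required Stability.

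\emph{Number of cuts.} By \eqref{eq:reserve}, $r\ge n/8$ if $J=1$, and $r\ge n/4^J\ge nk/\Delta$ if $J\ge2$. Thus $r\ge2k$. Select all the groups and all the singletons on the trunk, which gives $L\beta^2J\le k/2$ clusters. A binary tree can be cut into any number of clusters up to its size, so a cut of the reserve completes this selection to exactly $k$ clusters. This settles the case $k<16$.

For $k\ge16$, let $p$ be the power of two in $(k/16,k/8]$. Each half of the reserve has at least $k$ observations. Take the $p$ nodes at depth $\log_2p$ in the first half and split an arbitrary subset of them once. This uses at most $k/4$ clusters. Cut the second half so that the total is $k$. We obtain $2^p>2^{k/16}$ different cuts.
\end{proof}

On this tree, every one of the top-$M$ solutions of FOSC-X has Stability at least $\Gamma Q_L/78$, provided that $M\le2^{k/16}$ and $k_{\min}\le k\le k_{\max}$. If $k<2L$ or $\Delta<8L$, then $\Gamma<3$, and Theorem~\ref{thm:upper} already bounds the gain by a constant.

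For example, take $L=1$ and unrestricted depth. The worst-case gain with at most $k\ge2$ clusters is $\Theta(k)$ for $k\le\ln n$, and $\Theta(\sqrt{k\ln n})$ for $\ln n\le k\le n^{1/3}$. It saturates at $\Theta(n^{1/5})$ from $k=n^{2/5}$ onwards.

\section{The Number of Levels in an Optimal Cut}\label{sec:levels}

Corollary~\ref{cor:main} shows that about $n^{1/3}$ levels are needed for a constant-factor approximation. We now determine what is needed for higher accuracy. This section imposes no count constraints, and we read $\ln(1/0)$ as $\infty$.

\begin{theorem}\label{thm:levels}
Let $0\le\varepsilon\le1/2$. The least $L$ such that every dendrogram with $n$ observations satisfies $Q_L\ge(1-\varepsilon)Q^*$ is
\[
\Theta\Bigl(n^{1/3}\min\{\ln(1/\varepsilon),\sqrt n\}^{2/3}\Bigr).
\]
The lower bound holds for binary dendrograms.
\end{theorem}

\subsection{Upper bound}

We first show that an optimal cut contains no cluster of extremely small Stability.

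\begin{lemma}\label{lem:range}
Every member $C$ of an optimal cut $z$ satisfies $q(C)\ge e^{-6\sqrt n}Q^*$.
\end{lemma}

\begin{proof}
Let $A_1\subset\dots\subset A_r$ be the strict ancestors of $C$, ending at the root. Put $h_i=h(A_i)$, $s_i=|A_i|$, $s_0=0$, $a_i=s_i-s_{i-1}$ and $W_i=\sum_{j\le i}a_jh_j$.

Each member of $z$ inside $A_i$ lies in $A_j\setminus A_{j-1}$ for some $j\le i$, where $A_0=\emptyset$, and has lifetime at most $h_j$. These members therefore have total Stability at most $W_i$. For $i<r$, replacing them by $A_i$ cannot improve $z$. Hence $h_{i+1}\le h_i+W_i/s_i$.

Define $\Phi_i=h_i+W_i/\sqrt{s_i}$. Then $\Phi_1=h_1(1+a_1/\sqrt{s_1})$, and
\[
\Phi_{i+1}\le\Bigl(h_{i+1}+\frac{W_i}{\sqrt{s_i}}\Bigr)\Bigl(1+\frac{a_{i+1}}{\sqrt{s_{i+1}}}\Bigr)
\le\Phi_i\Bigl(1+\frac1{\sqrt{s_i}}\Bigr)\Bigl(1+\frac{a_{i+1}}{\sqrt{s_{i+1}}}\Bigr).
\]
We have $\sum_i1/\sqrt{s_i}\le\sum_ia_i/\sqrt{s_i}\le\int_0^ns^{-1/2}ds=2\sqrt n$. Thus $H\le\Phi_r\le e^{4\sqrt n}\,t(C)$.

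A path from a leaf up to $C$ has at most $n$ clusters, and their lifetimes sum to $t(C)$. By optimality, none of them has Stability above $q(C)$. So $q(C)\ge t(C)/n$. The claim follows from $Q^*\le nH$ and $n^2\le e^{2\sqrt n}$.
\end{proof}

Let $z$ be an optimal cut, and let $Z\subseteq z$ have $n'$ observations and load at most $\rho$. By optimality, $Z^\downarrow$ has load at most $q(Z)$. Applying Lemma~\ref{lem:small}(b) with $\eta=q(Z)$ and rearranging gives
\begin{equation}\label{eq:cube}
q(Z)\le c_0\,\rho\,(n')^{1/3},\qquad c_0=600^{5/3}.
\end{equation}

Suppose that $\varepsilon>0$, and put $\theta=Q^*/n^{1/3}$ and $P=\lceil\log_2(c_0/\varepsilon)\rceil$. Apply greedy steps to $z$ until the load is at most $2^{-P}\theta$. By \eqref{eq:cube}, the remaining family has Stability at most $\varepsilon Q^*$.

Fewer than $n^{1/3}$ steps have yield above $\theta$. For $0\le p<P$, consider the steps with yield in $(2^{-p-1}\theta,2^{-p}\theta]$, and let $n_p$ be the number of observations that they remove. The clusters that they remove have load at most $2^{-p}\theta$. By \eqref{eq:cube}, there are at most $2c_0n_p^{1/3}$ such steps. Since $\sum_pn_p\le n$, the total number of steps is at most
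\[
n^{1/3}+2c_0\,n^{1/3}P^{2/3}=O\bigl(n^{1/3}\ln^{2/3}(1/\varepsilon)\bigr).
\]
For $\varepsilon=e^{-7\sqrt n}$, the remaining family is empty by Lemma~\ref{lem:range}. Hence every optimal cut is an $O(n^{2/3})$-level cut. Together, these two statements prove the upper bound in Theorem~\ref{thm:levels}.

\subsection{Lower bound}

Let $P$ be an integer with $2\le P\le\sqrt n/12$, and put $g=\lfloor(n/(128P))^{1/3}\rfloor\ge1$. Let $\nu$ be the least multiple of $g$ with $\nu\ge2\sqrt n$, so that $\nu\le3\sqrt n$. We again grow a trunk from height $1$.

For $p=0,\dots,P-1$, divide the \emph{band} $[2^p,2^{p+1}]$ into $\nu$ equal steps, and attach one side cluster to the trunk at the end of each step. Every $(\nu/g)$-th side cluster is a \emph{group}. This is a comb of size $64g^2$ and pitch $2^p/(4g)$, whose root lies $2^p/g$ below its point of attachment. The other side clusters are singletons.

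The side clusters use at most $64Pg^3+P\nu\le3n/4$ observations. The remaining observations form the base of the trunk, which is a comb of height $1$ and pitch $1/\sqrt n$. The tree has the following properties.
\begin{enumerate}
\item[(i)] The intervals $I(C)$ of the groups are pairwise disjoint. A group in band $p$ has Stability $64g2^p$. By \eqref{eq:comb}, splitting it in any way loses at least half of this.
\item[(ii)] The side clusters of band $p$ have total Stability at least $\max\{\nu,64g^2\}2^p$ and at most $(64g^2+2\nu)2^p$.
\item[(iii)] A trunk cluster living in band $p$ has Stability at most $n2^p/\nu\le\nu2^p/4$. Disjoint clusters strictly inside the base contribute at most $2\sqrt n\le\nu$.
\end{enumerate}
A cut has at most one trunk cluster, so $Q^*\le(64g^2+3\nu)2^P$. Since $n\le1024Pg^3$, we have $\nu\le96\sqrt P\,g^2$. Hence $Q^*\le352\cdot4^Pg^2$.

Let $z$ be an $L$-level cut with $L\le(P-1)g/2$. We show that it can be improved by at least $32g^2$.

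Suppose first that $z$ contains a trunk cluster living in a band $p\ge1$. Replace this cluster by the base and the side clusters that it contains. These include all the side clusters of band $p-1$. By (ii) and (iii), the improvement is at least half of their total Stability, and so at least $32g^2$.

Otherwise, each of the $(P-1)g$ groups in the bands $p\ge1$ is either selected or split by $z$. At most $L$ are selected, so at least $g/2$ are split. By (i), selecting them instead improves $z$ by at least $(g/2)\cdot64g=32g^2$.

It follows that $Q_L\le(1-4^{-P}/11)\,Q^*$ for every $L\le(P-1)g/2$, and $(P-1)g/2=\Omega(n^{1/3}P^{2/3})$. If $n\ge576$ and $\varepsilon<1/176$, take the largest $P\le\sqrt n/12$ with $4^{-P}/11>\varepsilon$. Then $P\ge2$ and $P=\Omega(\min\{\ln(1/\varepsilon),\sqrt n\})$, as required.

For $1/176\le\varepsilon\le1/2$, Proposition~\ref{prop:construction} with $J=1$ and $\beta=27$ gives $Q^*>2Q_L$ whenever $16\cdot27^5L^3\le n$. For bounded $n$ the claim is trivial. This completes the proof of Theorem~\ref{thm:levels}.\qed

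\section{Noise and Tree Condensation}\label{sec:noise}

The bounds above rely on every branch reaching down to height zero. Condensation removes this property, because a branch may end shortly after it appears. The exponents change as a result.

In a condensed tree with minimum cluster size $m\ge2$, we measure the level $y\ge0$ downwards from the split of the root. We use the distance scale for Stability and the reciprocal distance scale for EOM. Each cluster $C$ is alive on a bounded interval $I(C)=[a_C,b_C)$, of length $\ell(C)$. During this interval it may shed observations as noise, but it retains at least $m$. At $b_C$ it either vanishes or splits into at least two clusters. Its quality $q(C)$ is the integral of its size over $I(C)$.

Following the treatment of noise in \cite{foscx}, a solution is any family of disjoint clusters. Uncovered observations are noise and are not counted. Loads and $Q_L$ are defined as before, and \eqref{eq:greedy} still holds.

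\begin{theorem}\label{thm:condensed}
Put $\Gamma'=\min\{k/L,\sqrt{n/(mL)}\}$. In every condensed tree on $n$ observations, every solution with at most $k$ clusters has quality at most $(1+11\Gamma')\,Q_L$. If $k\ge L$ and $n\ge2mL$, some condensed tree has such a solution with quality at least $\Gamma'Q_L/9$.
\end{theorem}

\begin{proof}
Rescale so that $Q_L=1$. After $L$ greedy steps on the solution, the remaining family $Z$ has load at most $\rho=1/L$. In particular, $q(Z)\le k/L$.

Let $w(y)$ be the number of observations in clusters at level $y$, which is a non-increasing function. The clusters alive at some level at or beyond $y$ form a forest with at most $w(y)/m$ leaves and no unary nodes. Each has quality at most $1$. Hence
\[
\frac4m\,w\Bigl(y+\frac4m\Bigr)\le\int_y^\infty w\le\frac{2w(y)}m ,
\]
and so $w(4j/m)\le n2^{-j}$ for every integer $j\ge0$.

Let $Z_j$ consist of the members of $Z$ that appear in $W_j=[4j/m,4(j+1)/m)$. Their initial sizes sum to at most $n2^{-j}$, so $n2^{-j}\ge m$ if $Z_j$ is non-empty. Those still alive at level $4(j+1)/m$ then contribute at most $\rho\le\sqrt{\rho n2^{-j}/m}$.

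The others have $I(C)\subseteq W_j$. They satisfy $\sum q(C)\ell(C)\le4\rho/m$ and $\sum q(C)/\ell(C)\le n2^{-j}$. By Cauchy--Schwarz, they contribute at most $2\sqrt{\rho n2^{-j}/m}$. Summing over $j$ gives $q(Z)\le11\sqrt{n/(mL)}$.

For the construction, put $\beta=\min\{\lfloor k/L\rfloor,\lfloor\sqrt{n/(2mL)}\rfloor\}\ge\Gamma'/3$. A trunk gives off one side cluster at each level $y=0,1,\dots,L\beta^2-1$. If $\beta$ divides $y$, the side cluster is a \emph{group} with $\beta m$ observations and lifetime $\beta$. Otherwise it has $m$ observations and lifetime $1$, as does the final piece of the trunk. No cluster sheds noise before it ends. This uses at most $2L\beta^2m\le n$ observations, and any others become noise before the root splits.

The $L\beta\le k$ groups have pairwise disjoint intervals and total quality $L\beta^3m$. An $L$-level family contains at most $L$ of them. Its other members have lifetime $1$ and contribute at most $2L\beta^2m$. Hence $Q_L\le3L\beta^2m$, and the ratio is at least $\beta/3$.
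\end{proof}

Without a count constraint, the ratio over one level is therefore $\Theta(\sqrt{n/m})$. A constant-factor approximation can require $\Omega(n/m)$ levels, which is the order of the total number of clusters in the tree.

\section{Conclusions}\label{sec:conclusion}

We determined, up to constant factors, the worst-case advantage of local over horizontal cuts under Stability. On dendrograms it is $\Theta(n^{1/5})$. Cuts with $O(n^{2/5})$ clusters already attain this order, and trees of logarithmic depth permit only $O(\sqrt{\log n})$. On condensed trees it is $\Theta(\sqrt{n/m})$. Restricting FOSC-X to $L$ levels of a dendrogram can lose a factor of order $(n/L^3)^{1/5}$, however the levels are chosen. Yet an unconstrained optimal cut of a dendrogram never needs more than $O(n^{2/3})$ levels.

These are worst-case statements about the objective value. They do not measure agreement with a ground truth, and they do not predict the gain on typical data. Except in Theorem~\ref{thm:depth}, we have not optimised the constants. The gain under random models of data, and under other additive quality measures, remains open.

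\appendix
\section{Realisation by Standard Clustering Algorithms}

We check that the extremal trees arise from Euclidean data, in dimension $O(n)$.

\subsection*{Single-, Complete- and Average-Linkage}

Given a dendrogram, take orthonormal vectors $e_C$ indexed by its clusters, and place observation $x$ at
\[
\sum_{C\ni x}\sqrt{\bigl(t(C)^2-h(C)^2\bigr)/2}\;e_C .
\]
The distance between two observations is then the height of their lowest common ancestor. All pairs drawn from two disjoint clusters are at the same distance. All three linkages therefore reproduce the dendrogram, with tied merges at a non-binary node combined.

\subsection*{Ward-Linkage}

For disjoint sets $A,A'$ of observations, define the unit vector
\[
\psi_{A,A'}=\sqrt{\frac{|A||A'|}{|A|+|A'|}}\,\Bigl(\frac{\mathbf 1_A}{|A|}-\frac{\mathbf 1_{A'}}{|A'|}\Bigr).
\]
In a binary dendrogram, let $\psi_v$ be this vector for the two children of the internal node $v$. These vectors form an orthonormal basis of the vectors with zero sum. Give observation $x$ the coordinates $h(v)\psi_v(x)/\sqrt2$.

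The squared Ward distance between $A$ and $A'$ is $2|A||A'|/(|A|+|A'|)$ times the squared distance between their centroids. For these data it equals $\sum_vh(v)^2\langle\psi_v,\psi_{A,A'}\rangle^2$.

Suppose that the current partition is a cut of the dendrogram, and let $A,A'$ be two of its members. Then $\psi_{A,A'}$ is orthogonal to $\psi_v$ for every $v$ already formed. The squared distance is thus a convex combination of $h(v)^2$ over the nodes not yet formed. The lowest such nodes are disjoint, and their children are current clusters. The combination equals their squared height exactly when $A,A'$ are the children of one of them. By induction, Ward-Linkage reproduces the dendrogram.

\subsection*{HDBSCAN*}

In the construction of Theorem~\ref{thm:condensed}, let each leaf cluster dissolve into singletons at its final level. Convert the level $y$ into the height $L\beta^2+1-y$ for Stability, or $1/(y+1)$ for EOM. Attach any unused observations above the root as singletons, and embed the resulting dendrogram as for Single-Linkage.

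Run HDBSCAN* with minimum cluster size $m$ and any neighbourhood size $m_{\mathrm{pts}}\le m$, counting the point itself. At each distance threshold, the core observations are exactly those whose current dendrogram cluster has at least $m_{\mathrm{pts}}$ members. The components of size at least $m$ are therefore those of the dendrogram, and the condensed tree is the one constructed.

\end{document}
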